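# A Projection-Like Method with Long Memory for Monotone Generalized Nash Equilibrium Problems with Bounded Shared Constraints

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The convergence theorems for the projection-like method and its inertial version assume that one solution lies in all the moving constraint sets $K(x)$. We replace this assumption by boundedness of the convex feasible set $X$. We treat quasi-variational inequalities in which $x\in K(x)$ and a fixed fraction of every step from $x$ into $K(x)$ stays in $X$, as happens in games with a shared convex constraint. For a monotone Lipschitz operator, we replace the inertial step by a heavy-tailed average of the past iterates. The best residual after $N$ projections is then $O(1/\ln N)$. For a $\mu$-strongly monotone, $L$-Lipschitz operator with $\mu<L$, the best regularized gap is $O(N^{-(2/\pi)\arcsin(\mu/L)})$. Both orders are optimal in Hilbert space among deterministic methods that see the constraints only through the sets $K(x)$. A second method drives the best residual to zero for pseudomonotone, uniformly continuous operators on bounded $X$. Under the original hypotheses it converges strongly, without strict monotonicity.

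**Keywords:** Convergence rate; Long memory; Lower bound; Nash equilibrium problem; Projection-like method; Quasi-variational inequality

## 1. Introduction

When the players of a noncooperative game draw on a common resource, the choices of the rivals determine both what a player pays and what that player may do. In the model of Rosen [1], there are $p$ players, and the profile $x=(x_1,\dots,x_p)$ must lie in a closed convex subset $X$ of a product $\mathcal H$ of Hilbert spaces. Player $i$ solves

$$\min_{y_i} f_i(y_i,x_{-i})\quad\text{s.t.}\quad y_i\in K_i(x_{-i}):=\{y_i:(y_i,x_{-i})\in X\}.\tag{1.1}$$

Suppose that each $f_i$ is differentiable and convex in the player's own variable. Put $F=(\nabla_{x_i}f_i)_i$ and $K(x)=\prod_iK_i(x_{-i})$. The generalized Nash equilibria are then the solutions of the quasi-variational inequality (QVI)

$$x\in K(x),\qquad \langle F(x),y-x\rangle\ge0\quad\text{for all }y\in K(x);\tag{1.2}$$

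see [2]. Projection onto $K(x)$ is attractive because it splits into one problem for each player.

For general $K$, Zhang, Qu and Xiu [3] proposed a projection-like method. It computes

$$z_k=P_{K(x_k)}(x_k-F(x_k)),\qquad y_k=(1-\beta_k)x_k+\beta_kz_k,$$

and then makes a correction by a second projection onto $K(x_k)$. Dechboon, Kumam and Chaipunya [4] added an inertial step and passed to Hilbert spaces. For a set-valued map $K$ from $X$ into itself, they assume:

- **(A1)** the set $S^*$ of points $x^*\in\bigcap_{x\in X}K(x)$ with $\langle F(x^*),y-x^*\rangle\ge0$ for all $y\in\bigcup_{x\in X}K(x)$ is nonempty;
- **(A2)** $F$ is pseudomonotone on $X$;
- **(A3)** $x\in K(x)$ for all $x\in X$;
- **(A4)** $K$ is weakly upper and lower semicontinuous.

Their Theorem 3.4 states that every weak accumulation point solves (1.2). Their Theorem 3.5 gives weak convergence if $F$ is strictly monotone at such a point. Related methods for quasi-equilibrium problems [5, 6], including nonmonotone ones [5], also assume a common solution.

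Assumption (A1) is severe. In the game (1.1), let $x^*\in S^*$ and $x\in X$. The product $K(x)$ contains $x$ and $x^*$, hence also $(x_i,x^*_{-i})$. Therefore $\langle\nabla_{x_i}f_i(x^*),x_i-x_i^*\rangle\ge0$. This makes $x^*$ an ordinary Nash equilibrium of the game in which each player may use the whole coordinate projection of $X$. So (A1) requires an equilibrium for which the coupling is irrelevant.

Other approaches avoid (A1) at a different price. The methods of [7, 8] need strong monotonicity and a contraction condition on $x\mapsto P_{K(x)}$. Progressive decoupling [9] needs calmness conditions or a moving-set structure. Further methods use the constraint functions [10] or optimize jointly over $X$ [11]. When such access is available, one can solve the variational inequality on $X$, and much faster rates than ours are possible. As in [3, 4], we study methods that see the constraints only through $K(x)$.

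Our structural assumption is the following.

- **(B)** There is $\tau\in(0,1]$ such that $x\in K(x)$ and $x+\tau(K(x)-x)\subseteq X$ for all $x\in X$.

It holds with $\tau=1$ in the setting of [4]. It holds with $\tau=1/p$ in (1.1), since $x+(y-x)/p$ is the mean of the points $(y_i,x_{-i})$. Under (B) we prove three results.

1. If $X$ is bounded and $F$ is monotone and Lipschitz, a method with one projection per step has best residual $O(1/\ln N)$. Under strong monotonicity, other weights give a polynomial rate. These bounds need neither (A1) nor (A4) (Theorem 3.2).
2. A second method converges strongly under (A1)–(A4). If (A1) is replaced by boundedness of $X$, its strong accumulation points are still solutions, and its best residual tends to zero when $F$ is uniformly continuous (Theorem 3.5).
3. The gap rates of Theorem 3.2, and its residual rate in the monotone case, are optimal among dimension-free rates for deterministic methods. This holds already for two-person zero-sum quadratic games (Theorem 3.6).

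Several ingredients are known. The first method is a mean value iteration in the sense of Mann [12]. Its weights come from discrete fractional calculus [13] and its distributed-order variant [14], and power-law memory has been used in evolutionary game dynamics [15]. Our positivity estimates resemble the multiplier inequalities of Zames and Falb [16]. The second method combines hyperplane cuts [17, 18], shrinking projections [19] and simplicial decomposition [20]. Its analysis when (A1) holds is the usual shrinking projection argument. When (A1) fails, we use a separation property studied by James [21], and a similar threshold argument appears for double oracle methods in [22]. The lower bound uses a resisting oracle [23]. To our knowledge, the rates without (A1) and the matching lower bounds are new.

Section 2 collects the tools, Section 3 contains the algorithms and theorems, Section 4 gives two examples, and Section 5 concludes.

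## 2. Preliminaries

Throughout, $\mathcal H$ is a real Hilbert space, $X\subseteq\mathcal H$ is nonempty, closed and convex, and $F:\mathcal H\to\mathcal H$ is continuous. The sets $K(x)$, $x\in X$, are closed and convex, and **(B) is assumed**.

On a given set, $F$ is *$\mu$-strongly monotone* if $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$, and *monotone* if this holds with $\mu=0$. It is *pseudomonotone* if $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$.

For $x\in X$, let $z(x)=P_{K(x)}(x-F(x))$. The residual and the regularized gap [24] are

$$r(x)=\|x-z(x)\|,\qquad \theta(x)=\max_{y\in K(x)}\Big\{\langle F(x),x-y\rangle-\tfrac12\|x-y\|^2\Big\}.$$

The maximum is attained at $z(x)$. Both functions vanish exactly at the solutions of (1.2) in $X$.

**Lemma 2.1.** *For $x\in X$ and $y\in K(x)$,*

$$\max\{r(x)^2,\theta(x)\}\le\langle F(x),x-z(x)\rangle,\tag{2.1}$$

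$$\langle F(x),x-y\rangle\le(\|F(x)\|+\|x-y\|)\,r(x).\tag{2.2}$$

*Proof.* With $z=z(x)$, the projection inequality reads $\langle F(x),z-y\rangle\le\langle x-z,x-y\rangle-r(x)^2$. Taking $y=x$ gives the bound on $r(x)^2$, and the bound on $\theta(x)$ is immediate. Adding $\langle F(x),x-z\rangle$ to both sides gives (2.2). □

**Definition 2.2.** The map $K$ is *weakly lower semicontinuous* if, whenever $x_k\rightharpoonup x$ in $X$ and $v\in K(x)$, there are $v_k\in K(x_k)$ with $v_k\rightharpoonup v$. It is *Mosco lower semicontinuous* if one can arrange $v_k\to v$.

**Lemma 2.3.** *Let $x_k\in X$, $x_k\rightharpoonup x$ and $r(x_k)\to0$, with $\{F(x_k)\}$ bounded. Then $x$ solves (1.2) in each of these cases:*

*(a) $x_k\to x$ strongly and $K$ is weakly lower semicontinuous;*

*(b) $K$ is Mosco lower semicontinuous and $F$ is monotone on $\bigcup_{y\in X}K(y)$;*

*(c) $K$ is Mosco lower semicontinuous, $F$ is pseudomonotone on $\mathcal H$, and $\|F(\cdot)\|$ is weakly sequentially lower semicontinuous.*

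*Proof.* The argument is standard. We have $x\in X$, so $x\in K(x)$. Take $v\in K(x)$ and $v_k$ as in Definition 2.2. By (2.2), $\liminf\langle F(x_k),v_k-x_k\rangle\ge0$. In case (a), $F(x_k)\to F(x)$, and the claim follows.

In the other cases, $\langle F(x_k),v-x_k\rangle\ge-\varepsilon_k$ with $0\le\varepsilon_k\to0$. In case (b) this gives $\langle F(v),v-x\rangle\ge0$. In case (c) we may assume $F(x)\ne0$. For large $k$, the points $v_k'=v+\varepsilon_kF(x_k)/\|F(x_k)\|^2$ satisfy $\langle F(x_k),v_k'-x_k\rangle\ge0$, and they tend to $v$. Pseudomonotonicity again gives $\langle F(v),v-x\rangle\ge0$. Finally, replace $v$ by $x+s(v-x)$, divide by $s$, and let $s\downarrow0$. □

We use two families of weights $(a_m)_{m\ge1}$. They are defined through $W(\zeta)=1-\sum_{m\ge1}a_m\zeta^m$ for $|\zeta|\le1$.

- The *fractional weights of order* $\alpha\in(0,1)$ have $W(\zeta)=(1-\zeta)^\alpha$. Thus $a_1=\alpha$ and $a_{m+1}=a_m(m-\alpha)/(m+1)$.
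- The *logarithmic weights* have $W(\zeta)=\int_0^1(1-\zeta)^\alpha d\alpha=-\zeta/\log(1-\zeta)$. They are the absolute Gregory coefficients $\frac12,\frac1{12},\frac1{24},\dots$

In both cases the weights are positive, decrease, and sum to $1$. Write $t_n=\sum_{m>n}a_m$ for $n\ge0$.

**Lemma 2.4.** *For the fractional weights and $N\ge1$,*

$$\sum_{m\le N}ma_m\le\sum_{n<N}t_n\le2N^{1-\alpha}.$$

*For the logarithmic weights and $N\ge2$,*

$$\sum_{m\le N}ma_m\le\frac{3N}{\ln^2N},\qquad\sum_{n<N}t_n^2\le\frac{7N}{\ln^2N}.$$

*Proof.* The first inequality follows from $\sum_{n<N}t_n=\sum_m\min\{m,N\}a_m$. In the fractional case $\sum_nt_n\zeta^n=(1-\zeta)^{\alpha-1}$. Hence

$$t_n=\prod_{i=1}^n\Big(1-\frac\alpha i\Big)\le(n+1)^{-\alpha},\qquad\sum_{n<N}t_n=\prod_{i=1}^{N-1}\Big(1+\frac{1-\alpha}i\Big)\le(2N)^{1-\alpha}.$$

Integrating over $\alpha$ gives $t_n\le1/\ln(n+1)$ for $n\ge1$ in the logarithmic case. Splitting the sum at $n+1=\sqrt N$, we get $\sum_{n<N}t_n^2\le\sqrt N+4N/\ln^2N$. This is at most $7N/\ln^2N$, because $\ln^2N\le3\sqrt N$.

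Finally, let $\zeta=1-1/N$. Then $\zeta^{m-1}\ge1/e$ for $m\le N$, so

$$\sum_{m\le N}ma_m\le-eW'(\zeta)=eN\int_0^1\alpha N^{-\alpha}d\alpha\le\frac{eN}{\ln^2N}.\qquad\square$$

On $\ell^2(\mathbb Z;\mathcal H)$, let $(Uu)_k=u_{k-1}$, $\Delta_m=I-U^m$ and $W=\sum_ma_m\Delta_m$. Put $W_s=(W+W^*)/2$, $W_a=(W-W^*)/2$ and $[u]^2=\langle u,Wu\rangle$. Since $\Delta_m+\Delta_m^*=\Delta_m^*\Delta_m$,

$$\langle g,W_su\rangle=\tfrac12\sum_ma_m\langle\Delta_mg,\Delta_mu\rangle.\tag{2.3}$$

**Lemma 2.5.** *Let $g,u\in\ell^2(\mathbb Z;\mathcal H)$.*

*(a) For the fractional weights, $|\langle g,W_au\rangle|\le\tan(\pi\alpha/2)[g][u]$.*

*(b) For the logarithmic weights, if $\|g_k-g_j\|\le L\|u_k-u_j\|$ for all $j,k$, then $|\langle g,W_au\rangle|\le\frac\pi2L\|Wu\|^2$.*

*Proof.* The operators $W_s$ and $W_a$ are Fourier multipliers with symbols $\operatorname{Re}W(\zeta)$ and $i\operatorname{Im}W(\zeta)$, $|\zeta|=1$. Part (a) follows from $|\arg(1-\zeta)^\alpha|\le\pi\alpha/2$, Parseval's identity and the Cauchy–Schwarz inequality.

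For (b), note that $1/W(\zeta)=\int_0^1(1-s\zeta)^{-1}ds$. For $\zeta=e^{i\varphi}$ with $0<\varphi<\pi$,

$$0\le\operatorname{Im}\frac1{W(\zeta)}\le\int_0^1\frac{\sin\varphi\,ds}{1-2s\cos\varphi+s^2}=\frac{\pi-\varphi}2.$$

By conjugation symmetry, $|\operatorname{Im}W|\le\frac\pi2|W|^2$ on the circle. Thus $|\langle g,W_au\rangle|\le\frac\pi2\|Wg\|\|Wu\|$.

It remains to show that $\|Wg\|\le L\|Wu\|$. We use an identity familiar from the Wiener–Hopf factorization of random walks. Put $b_m=a_m-\sum_ja_ja_{j+m}$. These numbers are nonnegative, since the weights decrease and sum to $1$. Also $2\sum_mb_m=1+\sum_ja_j^2$. Expanding the product gives

$$W^*W=\Big(1+\sum_ja_j^2\Big)I-\sum_mb_m(U^m+U^{-m})=\sum_mb_m\Delta_m^*\Delta_m.$$

Hence $\|Wg\|^2=\sum_mb_m\|\Delta_mg\|^2\le L^2\|Wu\|^2$. □

The last lemma is a quantitative Hilbert space form of James's separation criterion [21]. Its logarithm is the classical one from triangular truncation [25].

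**Lemma 2.6.** *Let $u_1,\dots,u_n$ lie in a set of diameter at most $D$. Suppose that, for each $s<n$, the convex hulls of $\{u_j:j\le s\}$ and $\{u_j:j>s\}$ are at distance at least $\delta>0$. Then $n\le3e^{7D/\delta}$.*

*Proof.* We may assume $u_1=0$ and $q:=\lfloor n/3\rfloor\ge1$. Extend $u_1,\dots,u_{3q}$ by zero to $\mathbb Z$, and let $T=\sum_{m=1}^q(U^m-U^{-m})/m$. The classical bound $|\sum_{m\le q}\sin(m\varphi)/m|\le2$ [26] gives $\|T\|\le4$.

For $q<s\le2q$, separation gives a unit vector $v_s$ with $\langle v_s,u_{s-m}-u_{s+m}\rangle\ge\delta$ for $1\le m\le q$. Hence $\|(Tu)_s\|\ge\delta\ln(q+1)$, and

$$\sqrt q\,\delta\ln(q+1)\le\|Tu\|\le4\sqrt{3q}\,D.$$

Since $4\sqrt3<7$ and $n<3(q+1)$, the claim follows. □

## 3. Main results

Besides (B), we use the following assumptions where indicated.

- **(C1)** $X$ has diameter at most $D<\infty$.
- **(C2)** $F$ is $L$-Lipschitz on $X$, with $L>0$.

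The first algorithm keeps the first two steps of the projection-like method and omits the correction. An average over the whole past takes the place of the inertial step.

> **Algorithm 1** (projection-like method with long memory)
>
> **Initialization.** Choose weights $(a_m)$, a point $x_0\in X$, and $0<\beta\le\min\{\tau,1/(10L)\}$.
>
> **For** $k=1,2,\dots$, set
> $$w_k=\frac1{1-t_k}\sum_{m=1}^ka_mx_{k-m},$$
> $$z_k=P_{K(w_k)}(w_k-F(w_k)),\qquad x_k=(1-\beta)w_k+\beta z_k.$$
>
> **Output** after $N$ steps: a point $\hat w_N$ among $w_1,\dots,w_N$ for which $\rho_k:=\langle F(w_k),w_k-z_k\rangle$ is least.

By (B) and convexity, all $w_k$ and $x_k$ lie in $X$. Fix $N$ and put

$$e_k=(1-t_k)(x_k-w_k)=\sum_{j=0}^{k-1}a_{k-j}(x_k-x_j),$$

$$\Gamma=\sum_{k=1}^N(1-t_k)\rho_k,\qquad\Sigma=\sum_{k=1}^N\langle F(x_k),e_k\rangle.$$

Let $u_k=x_k-x_0$ and $g_k=F(x_k)-F(x_0)$ for $0\le k\le N$, and let $u_k=g_k=0$ otherwise. The added terms repeat the pair $(u_0,g_0)$. So the Lipschitz and monotonicity inequalities for $F$ hold between any two indices in $\mathbb Z$.

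**Lemma 3.1.** *Suppose that (C1) and (C2) hold. Then:*

*(a) $-\Sigma\ge\beta(1-L\beta)\Gamma$;*

*(b) $(Wu)_k=e_k+t_ku_k$ for $1\le k\le N$, and $\|Wu\|^2\le2\beta^2\Gamma+3D^2\sum_{n<N}t_n^2$;*

*(c) if real numbers $\phi_0,\dots,\phi_N$ differ pairwise by at most $\omega$, then*

$$\Big|\sum_{0\le j<k\le N}a_{k-j}(\phi_k-\phi_j)\Big|\le\omega\sum_{m\le N}ma_m.$$

*Proof.* (a) By (2.1), $\|x_k-w_k\|^2\le\beta^2\rho_k$. Hence

$$\langle F(x_k),w_k-x_k\rangle\ge\beta\rho_k-L\|x_k-w_k\|^2\ge\beta(1-L\beta)\rho_k.$$

Multiply by $1-t_k$ and sum.

(b) The identity follows from the definition of $W$. Also $\sum_k\|e_k\|^2\le\beta^2\Gamma$. So the indices $1\le k\le N$ contribute at most $2\beta^2\Gamma+2D^2\sum_{n<N}t_n^2$ to $\|Wu\|^2$. The indices $k\le0$ contribute nothing. For $k=N+1+n$ with $n\ge0$,

$$\|(Wu)_k\|^2\le D^2(t_n-t_{n+N})^2\le D^2(t_n^2-t_{n+N}^2).$$

These bounds sum to $D^2\sum_{n<N}t_n^2$.

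(c) For $1\le m\le N$, we have $\sum_{k=m}^N(\phi_k-\phi_{k-m})=\sum_{i=0}^{m-1}(\phi_{N-i}-\phi_i)$. Multiply by $a_m$ and sum. □

**Theorem 3.2.** *Suppose that (B), (C1) and (C2) hold. Put $G=\|F(x_0)\|D+LD^2$, and let $N\ge2$.*

*(a) If $F$ is monotone on $X$, then Algorithm 1 with the logarithmic weights satisfies*

$$\max\{r(\hat w_N)^2,\theta(\hat w_N)\}\le\frac1N\sum_{k=1}^N\rho_k\le\frac{180\,G}{\beta\ln^2N}.$$

*(b) If $F$ is $\mu$-strongly monotone on $X$ with $0<\mu<L$, then Algorithm 1 with the fractional weights of order $\alpha=\frac2\pi\arcsin\frac\mu L$ satisfies*

$$\max\{r(\hat w_N)^2,\theta(\hat w_N)\}\le\frac1N\sum_{k=1}^N\rho_k\le\frac{4G}{\alpha\beta N^\alpha}.$$

*Proof.* The left inequalities follow from (2.1). Note also that $\Gamma\ge a_1\sum_k\rho_k$.

(a) Put $\phi_k=\langle F(x_0),u_k\rangle+\frac12\langle g_k,u_k\rangle$. These numbers differ pairwise by at most $G$. By monotonicity,

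$$\begin{aligned}\langle F(x_k),x_k-x_j\rangle&\ge\tfrac12\langle F(x_k)+F(x_j),x_k-x_j\rangle\\&=\phi_k-\phi_j+\tfrac12\big(\langle g_j,u_k\rangle-\langle g_k,u_j\rangle\big).\end{aligned}$$

Multiply by $a_{k-j}$ and sum over $0\le j<k\le N$. The left side sums to $\Sigma$. The last term sums to $\langle g,W_au\rangle$, because $g$ and $u$ vanish outside $\{0,\dots,N\}$. Lemmas 2.5(b), 3.1(b,c) and 2.4 now give

$$-\Sigma\le G\sum_{m\le N}ma_m+2L\|Wu\|^2\le4L\beta^2\Gamma+(3G+42LD^2)\frac N{\ln^2N}.$$

With Lemma 3.1(a), this yields $\beta(1-5L\beta)\Gamma\le45GN/\ln^2N$. Since $1-5L\beta\ge\frac12$ and $a_1=\frac12$, part (a) follows.

(b) We first show that $\langle g,Wu\rangle\ge0$. We may assume $u\ne0$, so that $[u]>0$. By (2.3), we have $[g]\le L[u]$ and $c:=\langle g,W_su\rangle/[u]^2\ge\mu$. Hence

$$[g-cu]^2=[g]^2-c^2[u]^2\le(L^2-\mu^2)[u]^2.$$

Since $\langle u,W_au\rangle=0$, Lemma 2.5(a) and the choice of $\alpha$ give

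$$\langle g,Wu\rangle=c[u]^2+\langle g-cu,W_au\rangle\ge\Big(\mu-\sqrt{L^2-\mu^2}\,\tan\frac{\pi\alpha}2\Big)[u]^2=0.$$

By Lemma 3.1(b),

$$\Sigma=\sum_{k=1}^N\langle F(x_0),e_k\rangle+\langle g,Wu\rangle-\sum_{k=1}^Nt_k\langle g_k,u_k\rangle.$$

Apply Lemma 3.1(c) to the first sum, with $\phi_k=\langle F(x_0),u_k\rangle$. Use $\langle g_k,u_k\rangle\le LD^2$ in the last sum. Lemma 2.4 then gives $-\Sigma\le2GN^{1-\alpha}$. On the other hand, Lemma 3.1(a) gives $-\Sigma\ge\frac12\beta\alpha\sum_k\rho_k$. □

Since $F$ is bounded on $X$ in Theorem 3.2, Lemma 2.3 yields the conclusion of [4, Theorem 3.4] for the output sequence, without (A1).

**Corollary 3.3.** *In either case of Theorem 3.2, let $K$ be Mosco lower semicontinuous. If $\dim\mathcal H<\infty$, or if $F$ is monotone on $\bigcup_{x\in X}K(x)$, then every weak accumulation point of $\{\hat w_N\}$ solves (1.2).*

We turn to pseudomonotone operators that need not be Lipschitz. The next method keeps an inner approximation $C$ of $X$ and an intersection $Q$ of cuts. Each cut is placed halfway between $x_k$ and $y_k$, which leaves the margin needed in Lemma 2.6.

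> **Algorithm 2** (projection-like method with a growing inner set)
>
> **Initialization.** Choose $x_0\in X$. Set $C=x_0+\tau(K(x_0)-x_0)$ and $Q=\mathcal H$.
>
> **For** $k=0,1,\dots$:
>
> 1. Compute $z_k=z(x_k)$. Stop if $z_k=x_k$.
> 2. Let $\beta_k$ be the largest of $\tau,\tau/2,\tau/4,\dots$ for which $y_k=x_k+\beta_k(z_k-x_k)$ satisfies $\|F(x_k)-F(y_k)\|\le r(x_k)/2$.
> 3. Replace $Q$ by $Q\cap H_k$, where $H_k=\{v:\langle F(y_k),v-\frac12(x_k+y_k)\rangle\le0\}$.
> 4. If $C\cap Q=\emptyset$, replace $C$ by $\overline{\operatorname{conv}}(C\cup\{y_0,\dots,y_k\})$.
> 5. Set $x_{k+1}=P_{C\cap Q}(x_0)$.

The line search is finite by continuity, and $C\subseteq X$ by (B). If the method stops, it has found a solution, so we consider runs that do not stop.

By (2.1) and Step 2, we have $\langle F(y_k),x_k-y_k\rangle\ge\beta_kr(x_k)^2/2$. Also $r(x_k)\le\|F(x_k)\|$, so $\|F(y_k)\|\le\frac32\|F(x_k)\|$. Therefore

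$$\delta_k:=\operatorname{dist}(x_k,H_k)=\frac{\langle F(y_k),x_k-y_k\rangle}{2\|F(y_k)\|}\ge\frac{\beta_kr(x_k)^2}{6\|F(x_k)\|}>0.\tag{3.1}$$

Moreover, with $\overline B$ denoting a closed ball,

$$\langle F(y_k),v-y_k\rangle\le0\quad\Longrightarrow\quad\overline B(v,\delta_k)\subseteq H_k.\tag{3.2}$$

If $x_k$ and $x_l$, $k<l$, are computed with the same $C$, then the projection inequality gives

$$\|x_l-x_k\|^2\le\|x_l-x_0\|^2-\|x_k-x_0\|^2.\tag{3.3}$$

Here $x_0$ counts as computed with the initial $C$.

**Lemma 3.4.** *Suppose that Algorithm 2 generates an infinite sequence.*

*(a) If (C1) holds and $F$ is uniformly continuous on $X$, then $r(x_k)\to0$ along every subsequence on which $\delta_k\to0$.*

*(b) If $K$ is weakly lower semicontinuous, then every strong accumulation point of $\{x_k\}$ solves (1.2).*

*Proof.* (a) A uniformly continuous map on a bounded convex set is bounded. Thus $\{F(x_k)\}$ and $\{r(x_k)\}$ are bounded. Suppose that $r(x_k)\ge\varepsilon>0$ on a further subsequence. There $\beta_k\to0$ by (3.1). So the point $y_k'=x_k+2\beta_k(z_k-x_k)$ is eventually a rejected trial point in $X$, which means that $\|F(x_k)-F(y_k')\|>\varepsilon/2$. But $\|x_k-y_k'\|\to0$, a contradiction.

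(b) Let $x_{k_i}\to x$. Since $x_{k_{i+1}}\in H_{k_i}$, we have $\delta_{k_i}\le\|x_{k_{i+1}}-x_{k_i}\|\to0$. Along this subsequence, the argument of (a) needs only continuity of $F$ at $x$. So $r(x_{k_i})\to0$, and Lemma 2.3(a) applies. □

**Theorem 3.5.** *Suppose that (B) holds.*

*(a) Let $K$ be weakly lower semicontinuous. Suppose that some $x^*\in x_0+\tau(K(x_0)-x_0)$ satisfies $\langle F(y),x^*-y\rangle\le0$ for all $y\in X$. Then Algorithm 2 is well defined and converges strongly to a solution of (1.2). These hypotheses hold, with $\tau=1$, whenever $K$ maps $X$ into itself and (A1)–(A4) hold.*

*(b) Suppose instead that (C1) holds and $F$ is pseudomonotone on $X$. Then Algorithm 2 is well defined, so Lemma 3.4 applies, and*

$$\min_{k<N}\delta_k\le\frac{8D}{\ln(N/3)}\qquad(N>3).\tag{3.4}$$

*Let $\hat x_N$ minimize $r$ over $x_0,\dots,x_{N-1}$. If $F$ is uniformly continuous on $X$, then $r(\hat x_N)\to0$. If in addition $F$ and $K$ are as in Lemma 2.3(b) or (c), then every weak accumulation point of $\{\hat x_N\}$ is a solution. If (C2) holds and $\|F\|\le M$ on $X$, then*

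$$r(\hat x_N)^2\le\frac{48MD\max\{1/\tau,4L\}}{\ln(N/3)}.$$

*Proof.* (a) By (3.2), $x^*$ always belongs to $C\cap Q$. Hence $C$ never changes, and $\|x_k-x_0\|\le\|x^*-x_0\|$. By (3.3), these distances are nondecreasing and $\{x_k\}$ is Cauchy. Its limit is a solution by Lemma 3.4(b). Under (A1)–(A3), any $x^*\in S^*$ lies in $K(x_0)$ and has the required property by pseudomonotonicity.

(b) A variational inequality with a continuous operator on a nonempty compact convex subset of a finite-dimensional space has a solution [27]. So there is $v\in\operatorname{conv}\{y_0,\dots,y_k\}$ with $\langle F(v),y_j-v\rangle\ge0$ for $j\le k$. Pseudomonotonicity gives

$$\langle F(y_j),v-y_j\rangle\le0\qquad(0\le j\le k).\tag{3.5}$$

Thus $v\in C\cap Q$ after an enlargement in Step 4, and the method is well defined.

Let $\delta=\min_{k<N}\delta_k$. Divide $x_0,\dots,x_{N-1}$ into stages according to the set $C$ used to compute them. Call these sets $C_1\subset\dots\subset C_n$. Consecutive iterates are at least $\delta$ apart. By (3.3), each stage therefore contains at most $1+D^2/\delta^2$ iterates.

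For $s<n$, let $Q_s$ be the intersection of the cuts from stages $1,\dots,s$. Then $C_s\cap Q_s=\emptyset$. Let $v_{s+1}\in C_{s+1}$ be the point given by (3.5) at the end of stage $s$, and let $v_1=x_0$.

Every $v\in\operatorname{conv}\{v_j:j>s\}$ satisfies the inequalities (3.5) for all indices in stages $1,\dots,s$. By (3.2), $\overline B(v,\delta)\subseteq Q_s$. This ball misses $C_s$, which contains $\operatorname{conv}\{v_j:j\le s\}$. Lemma 2.6 gives $n\le3e^{7D/\delta}$. Hence

$$N\le3(1+D^2/\delta^2)e^{7D/\delta}\le3e^{8D/\delta},$$

which is (3.4).

Since every $\delta_k$ is positive, (3.4) gives $\liminf\delta_k=0$. The convergence claims now follow from Lemmas 3.4(a) and 2.3. Under (C2), Step 2 gives $\beta_k\ge\min\{\tau,1/(4L)\}$, and the last bound follows from (3.1) and (3.4). □

We now show that the slow rates of Theorem 3.2 cannot be avoided. Consider games (1.1) with two players, each choosing from a separable infinite-dimensional Hilbert space. An *$N$-query method* is a deterministic procedure that knows the cost functions and the feasible point $x_0=0$. It adaptively chooses $N$ arbitrary points $(\xi,\xi')$, and for each one it receives the entire sets $K_1(\xi')$ and $K_2(\xi)$, which may be empty. It then outputs any point. The first $N$ steps of Algorithm 1 form such a method.

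**Theorem 3.6.** *Let $\alpha\in(0,1)$, $\mu=\sin(\pi\alpha/2)$, $N\ge2$ and $n=N+1$. For every $N$-query method there is a two-person zero-sum quadratic game (1.1) with the following properties.*

*(i) $X$ is a polytope containing $0$, and $\operatorname{diam}X\le1$.*

*(ii) $F$ is $1$-Lipschitz and $\mu$-strongly monotone, and $\|F(0)\|\le1$.*

*(iii) The output is at distance at least $n^{-\alpha/2}/20$ from every $x\in X$ such that*

$$\theta(x)<\frac{\mu^2}{3200\,n^\alpha}\qquad\text{or}\qquad r(x)<\frac{\mu}{1600\,n^\alpha}.$$

*Proof.* We build the games at the scale $\Lambda=5n^{\alpha/2}$ and normalize at the end.

*Step 1: the costs.* Use the fractional weights of order $1-\alpha$. Extend vectors in $\mathbb R^n$ by zero to $\mathbb Z$, and let $B$ be the lower triangular matrix with $(Bu)_i=(Wu)_i$ for $1\le i\le n$. Let $B_s$ and $B_a$ be its symmetric and skew parts.

If $u_i=0$ for all $i>j$, then $(\Delta_mu)_{j+m}=-u_j$ for every $m$. In that case (2.3) gives

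$$[u]^2=u^TB_su\ge u_j^2/2.\tag{3.6}$$

In particular, $B_s$ is positive definite. Let $E$ be $\mathbb R^n$ with the inner product $u^TB_sv$. The operator $J=B_s^{-1}B_a$ is skew-adjoint on $E$, and $\|J\|\le\cot(\pi\alpha/2)$ by Lemma 2.5(a).

Identify each player's space with $E\oplus\ell^2$, and write $\mathbf 1=(1,\dots,1)$. For $x=((u,h),(u',h'))$, set

$$f_1=-f_2=\frac\mu2\big([u-\mathbf 1]^2+\|h\|^2-[u'-\mathbf 1]^2-\|h'\|^2\big)+\mu(u-\mathbf 1)^TB_a(u'-\mathbf 1).$$

Then

$$F(x)=\mu\big((u-\mathbf 1+J(u'-\mathbf 1),\,h),\ (u'-\mathbf 1+J(u-\mathbf 1),\,h')\big).$$

Thus $F(x)=\mu(I+T)(x-x^\circ)$, where $x^\circ=((\mathbf 1,0),(\mathbf 1,0))$ and $T$ is skew-adjoint with $\|T\|\le\cot(\pi\alpha/2)$. So $F$ is $\mu$-strongly monotone and $1$-Lipschitz.

*Step 2: two feasible sets.* Let $\Pi=\{u:1\ge u_1\ge\dots\ge u_n\ge0\}$. For $l\in\{n-1,n\}$, let $\Omega_l$ consist of the pairs $(u,u')\in\Pi^2$ such that

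$$u_{i+1}\le2u_i',\quad u_{i+1}'\le2u_i\quad(1\le i<n),\qquad u_i=u_i'=0\quad(i>l).$$

Let $h_1,\dots,h_n\in\ell^2$ be orthonormal vectors, to be chosen in Step 4. Put $\eta^2=1/(64n)$ and

$$\Phi u=\Big(u,\ \eta\sum_iu_ih_i\Big),\qquad X_l=\{(\Phi u,\Phi u'):(u,u')\in\Omega_l\}.$$

The vertices of $\Pi$ are the vectors $(1,\dots,1,0,\dots,0)$. The vertex with $j$ ones has $[u]^2=\sum_{i<j}t_i\le2n^\alpha$, by Lemma 2.4. Hence $X_l\cup\{x^\circ\}$ lies in the ball of radius $\Lambda/2$ about $0$. Consequently $\operatorname{diam}X_l\le\Lambda$, and $\|F\|\le\Lambda$ on $X_l$.

*Step 3: points that are not approximate equilibria.* Call $x=(\Phi u,\Phi u')\in X_l$ *unfinished* if $\min\{u_l,u_l'\}<\frac12$. We claim that such a point satisfies

$$\theta(x)\ge\frac{\mu^2}{128},\qquad r(x)\ge\frac\mu{64\Lambda}.\tag{3.7}$$

Let $j\le l$ be the first index with $\min\{u_j,u_j'\}<\frac12$. Put

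$$s=\tfrac12(u+u'),\qquad q=(1,\dots,1,s_{j+1},\dots,s_n)\in\Pi,\qquad y=(\Phi q,\Phi q).$$

We check that $(q,u')\in\Omega_l$:

- for $i<j$, we have $q_{i+1}=1\le2u_i'$;
- for $i\ge j$, we have $q_{i+1}=\frac12(u_{i+1}+u_{i+1}')\le\frac32u_i'$;
- for all $i<n$, we have $u_{i+1}'\le u_i'\le2s_i\le2q_i$;
- for $i>l$, we have $q_i=0$.

By symmetry $(u,q)\in\Omega_l$, so $y\in K(x)$.

The vector $s-q$ vanishes beyond index $j$, and $s_j<\frac34$. By (3.6),

$$\|x-y\|^2\ge[u-q]^2+[u'-q]^2\ge2[s-q]^2\ge\tfrac1{16}.$$

The first $j$ entries of $q-\mathbf 1$ vanish. Since $B$ is lower triangular, so do those of $B(q-\mathbf 1)$. Therefore $(s-q)^TB(q-\mathbf 1)=0$, and

$$\langle F(y),x-y\rangle=2\mu(s-q)^TB(q-\mathbf 1)+2\mu\eta^2q^T(s-q)\ge-\frac\mu{32}.$$

Strong monotonicity now gives $\langle F(x),x-y\rangle\ge\frac\mu2\|x-y\|^2\ge\mu/32$. Testing the definition of $\theta$ at $x+\frac\mu2(y-x)\in K(x)$ gives the first bound in (3.7). Inequality (2.2) gives the second.

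*Step 4: the method cannot distinguish the two sets.* When the $i$th query $(\xi,\xi')$ is made, choose a unit vector $h_i$ orthogonal to $h_1,\dots,h_{i-1}$ and to the $\ell^2$-components of all queries so far. After the last query, choose $h_n$ in the same way. Then the $i$th query is orthogonal to every $h_m$ with $m\ge i$.

The set $K_1(\xi')$ is empty unless $\xi'=\Phi u'$ for some $u'\in\Pi$. By orthogonality, this equation holds exactly when $u_m'=0$ for $m\ge i$ and $\xi'=(u',\eta\sum_{m<i}u_m'h_m)$. In that case $(u,u')\in\Omega_l$ forces $u_m=0$ for $m>i$.

Since $i\le N\le l$, the set $K_1(\xi')$ depends only on $h_1,\dots,h_i$, and not on $l$. The same is true of $K_2(\xi)$. So the answers are consistent with both games, and the output is the same for $X_{n-1}$ and $X_n$.

By (3.6), every point of $X_n$ that is not unfinished is at distance at least $\frac12$ from $X_{n-1}$. Hence, in one of the two games, the output is at distance at least $\frac14$ from all feasible points that violate (3.7).

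Finally, replace $X_l$ by $X_l/\Lambda$ and $f_i(x)$ by $f_i(\Lambda x)/\Lambda^2$. Step 4 applies unchanged to the rescaled games. Distances, residuals and values of $F$ are divided by $\Lambda$, and $\theta$ is divided by $\Lambda^2$. This gives (i)–(iii). □

**Corollary 3.7.** *Consider the two-person games (1.1) with $0\in X$, $\operatorname{diam}X\le1$, $\|F(0)\|\le1$ and $F$ $1$-Lipschitz. Among $N$-query methods with feasible output, the optimal worst-case orders are:*

*(a) $r\asymp1/\ln N$ and $\theta\asymp1/\ln^2N$ for monotone $F$;*

*(b) $\theta\asymp N^{-(2/\pi)\arcsin\mu}$ for $\mu$-strongly monotone $F$, with $\mu\in(0,1)$ fixed.*

*Algorithm 1 attains these orders.*

*Proof.* The upper bounds are Theorem 3.2 with $\tau=\frac12$, $\beta=\frac1{10}$ and $G\le2$. The lower bound in (b) is Theorem 3.6. For (a), take $\alpha=1/\ln n$ in that theorem. Then $n^\alpha=e$ and $\mu\ge1/\ln n$. □

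## 4. Examples

The following examples are worked out exactly; we report no numerical experiments. The first shows how easily (A1) fails.

**Example 4.1.** Take Harker's game [2], which is also used in [4], and lower the capacity from $15$ to $12$:

$$X=\{(a,b)\in[0,10]^2:a+b\le12\},$$

$$F(a,b)=\Big(2a+\tfrac83b-34,\ 2b+\tfrac54a-\tfrac{97}4\Big).$$

Both components of $F$ are negative on $X$. So the equilibria are the points at which neither player can increase, namely the segment from $(2,10)$ to $(10,2)$. This segment misses $\bigcap_{x\in X}K(x)=[0,2]^2$, and hence $S^*=\emptyset$.

On the other hand, $K$ is continuous, (B) holds with $\tau=\frac12$, and $F$ is $\frac1{24}$-strongly monotone and $5$-Lipschitz. Theorem 3.2 and Corollary 3.3 apply with $\beta=\frac1{50}$.

The second example shows that (A1) cannot be removed from the earlier theorems without changing the method.

**Example 4.2.** Let $X$ be the closed unit disc in $\mathbb R^2$, and let $R$ be the rotation by $\pi/2$. Put $F(x)=-Rx$, and let $K(x)$ be the segment from $x$ to $P_X(x+Rx)$. Then (A2)–(A4) hold, and $F$ is monotone and $1$-Lipschitz. For $x\ne0$ we have $\langle F(x),P_X(x+Rx)-x\rangle<0$. So $0$ is the only solution.

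For $x\neq0$, both endpoints of $K(x)$ have component at least $\min\{\|x\|,1/\sqrt2\}$ in the direction of $x$. Hence any sequence with $x_{k+1}\in K(x_k)$ and $x_0\ne0$ stays away from $0$. This applies to the method of [3] described in Section 1, and to that of [4] with the admissible choice of zero inertia.

In contrast, Corollary 3.3 gives $\hat w_N\to0$ for Algorithm 1. Theorem 3.5(b) and Lemma 3.4(b) show that Algorithm 2 also reaches or converges to $0$.

## 5. Conclusion

Under condition (B) and on a bounded feasible set, a monotone Lipschitz QVI can be solved to any residual by projections onto the moving sets alone, with no common solution. Averaging with logarithmic or fractional weights gives the optimal dimension-free gap rates for deterministic methods. For pseudomonotone problems, Algorithm 2 converges strongly under the hypotheses of [4]. Without (A1), it still drives the best residual to zero when $X$ is bounded and $F$ is uniformly continuous.

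Both methods store their history, and the rates concern the best iterate. We do not claim convergence of the whole sequence in general without a common solution, or optimality of the rate for Algorithm 2. The lower bound uses polytopes whose dimension grows with $N$, so it leaves room for faster rates in fixed dimension.
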